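\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bl}{\boldsymbol{\lambda}}

\begin{document}
\title{Homophily in Place of Symmetry: Stability of Synchronous Averaging over Directed State-Dependent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence theorems for averaging over switching networks usually require reciprocity or connectivity, and directed state-dependent models can oscillate forever. We show that a local condition on the way agents change their links can replace these assumptions. The agents update their opinions simultaneously, each with its own fixed inertia in $(0,1)$. We call the dynamics homophilous if no agent ever exchanges its neighborhood for one whose average opinion is farther from its own. On arbitrary directed networks, and for inertias in a fixed compact subinterval of $(0,1)$, every agent is then within $O(D_0/\sqrt{t})$ of its neighborhood average at time $t$, where $D_0$ is the initial diameter. This rate is optimal and does not depend on the number of agents, the weights, or the dimension. If each agent has finitely many possible neighborhoods, the opinions also converge geometrically. For heterogeneous nearest neighbor dynamics on any directed graph with $n$ nodes we obtain the convergence time $O(n^2\log(D_0/\epsilon))$. We then prove a converse. Suppose that agents rank neighborhoods by a continuous isotropic score and may switch, at times of their choosing, to strictly better ones. Convergence is guaranteed for all finite sets of possible neighborhoods if and only if the score is a nondecreasing function of the distance to the neighborhood average. Every other such score admits a periodic orbit.
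\end{abstract}

\section{Introduction}
In many multi-agent systems the agents decide whom to listen to, and they base this decision on the current states. The network drives the states, and the states rewire the network. When influence is mutual, there are general theorems which guarantee that such a system settles down. When influence is one-sided, most of what is known concerns individual models, and some of the best known models do not converge.

This paper asks which rules for choosing links guarantee convergence on \emph{every} directed network. We consider agents who simultaneously move a fixed, agent-specific fraction of the way to the average opinion of their current neighborhood. We call the distance to this average the \emph{dissonance} of the agent. Our answer has two parts. First, if no change of links increases the dissonance of the agent who makes it, then all dissonances decay like $t^{-1/2}$, however large the population is. When each agent has finitely many possible neighborhoods, the opinions converge as well. Second, among continuous isotropic criteria for comparing neighborhoods, only monotone functions of the dissonance give this guarantee, provided that agents are free to postpone a change of links.

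\subsection{Motivation}
The following situations involve one-sided links which are chosen by similarity of opinion.
\begin{itemize}
\item A user of a social platform subscribes to several accounts, which need not follow the user back, and pays attention to the one whose position is closest to the user's own.
\item A person belongs to several circles, such as a family, a workplace, and a party, and at each time leans on the circle whose prevailing opinion is the least distant.
\item A recommender system proposes changes to a feed by an arbitrary algorithm. The user accepts only those changes which bring the average content closer to the user's opinion.
\end{itemize}
In none of these situations can one assume that the network is symmetric or connected. What they share is a restriction on the moment of switching, and we use only this restriction.

\subsection{Literature Review and Organization}
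Averaging over a fixed network goes back to DeGroot \cite{degroot}. For switching networks with self-loops and weights bounded away from zero, convergence follows from repeated connectivity, from bidirectional interactions \cite{moreau,lorenz}, or from cut-balance \cite{cutbalance}. Reciprocity covers the homogeneous Hegselmann--Krause (HK) model \cite{hk}, and convergence persists when completely closed-minded agents are added to that model \cite{chazelle}. Without symmetry the picture changes. Etesami and Touri \cite{etesamitouri} have recently shown that the heterogeneous HK model need not converge, and Hegarty, Ognissanti, and Wedin \cite{how} have done the same for its bounded influence version.

The closest work to ours is that of Etesami \cite{etesami}, continued in \cite{duality}. It treats the network as a block variable and obtains Lyapunov functions by viewing the dynamics as block coordinate descent. Its Laplacian objective needs an underlying undirected structure, and the extension to general directed networks is posed in \cite[Section VI]{etesami} as an open direction. The same paper introduces the nearest neighbor dynamics. For the synchronous version, with a common inertia and with every agent able to follow every other, it shows that each agent's distance to its nearest neighbor is nonincreasing. That observation is our starting point, although the monotonicity itself is lost once inertias differ or links are restricted to a directed graph. Related nearest neighbor models are studied in \cite{rossi,ceragioli,dragovic}.

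Two further ideas come from elsewhere. The variance identity in Section \ref{sec:lyap} underlies the comparison function of Touri and Nedi\'c \cite{touri}. Adding a squared derivative with a weight that grows in time is Bernstein's device for gradient estimates; see \cite{bgl} for its semigroup form. For the averaged iteration of a \emph{single} nonexpansive map, and hence for a fixed network, the rate $t^{-1/2}$ is the theorem of Baillon and Bruck \cite{bb,csv}. To our knowledge, neither such a rate for state-dependent directed networks nor a characterization of the stabilizing selection criteria was known.

Section \ref{sec:lyap} gives the model and a Lyapunov function. Section \ref{sec:conv} derives the convergence theorems, and Section \ref{sec:nn} applies them to nearest neighbor dynamics. Section \ref{sec:game} proves the characterization. Section \ref{sec:concl} lists open questions, and Appendix I contains a technical lemma.

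\subsection*{Notations}
We write $[n]=\{1,\ldots,n\}$ and use $\|\cdot\|$ for the Euclidean norm on $\R^d$, whose first basis vector is $e_1$. An opinion profile is $\by=(y_1,\ldots,y_n)\in\R^{n\times d}$, and $(A\by)_i=\sum_jA_{ij}y_j$. The $i$th row of a matrix $\bl$ is $\bl_i$. The unit mass at $a\in\R^d$ is $\delta_a$.

\section{A Lyapunov Function for Directed Networks}\label{sec:lyap}
Each agent $i\in[n]$ has an opinion $x_i(t)\in\R^d$, a fixed \emph{inertia} $\mu_i\in(0,1)$, and a \emph{menu} $\Lambda_i$, which is a nonempty set of probability vectors on $[n]$. We call the elements of $\Lambda_i$ neighborhoods. At time $t=0,1,\ldots$ agent $i$ holds a neighborhood $\bl_i(t)\in\Lambda_i$, and all agents update simultaneously:
\begin{equation}\label{eq:dyn}
x_i(t+1)=\mu_ix_i(t)+(1-\mu_i)\sum_{j}\lambda_{ij}(t)x_j(t).
\end{equation}
No relation between the menus of different agents is assumed. An agent whose only neighborhood has $\lambda_{ii}=1$ never moves and is called \emph{stubborn}. The \emph{dissonance} of agent $i$ at the profile $\by$ in the network $\bl$ is
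\[
u_i(\by,\bl):=\Big\|\sum_j\lambda_{ij}y_j-y_i\Big\|.
\]

\begin{definition}
A trajectory of \eqref{eq:dyn} is \emph{homophilous} if
\begin{equation}\label{eq:hom}
u_i\big(\bx(t+1),\bl(t+1)\big)\le u_i\big(\bx(t+1),\bl(t)\big)\qquad\text{for all } i \text{ and } t.
\end{equation}
\end{definition}

Both sides of \eqref{eq:hom} are evaluated at the same profile. The condition holds if the agent keeps its neighborhood, if it picks the least dissonant neighborhood in its menu, or if it makes any improvement in between. It does not make the dissonance of an agent monotone in time, because the neighbors may move away.

We write \eqref{eq:dyn} as $\bx(t+1)=A(t)\bx(t)$, where $A(t)$ is row-stochastic, and set
\[
\bv(t):=\bx(t+1)-\bx(t),\qquad s(t):=\max_i\|v_i(t)\|,\qquad \gamma:=\frac{\mu_{\min}}{1-\mu_{\min}}.
\]
Here $\mu_{\min}$ and $\mu_{\max}$ denote the smallest and largest inertia. We also let $D_0:=\max_{i,j}\|x_i(0)-x_j(0)\|$. Note that $\|v_i(t)\|=(1-\mu_i)u_i(\bx(t),\bl(t))$, so that $s(0)\le(1-\mu_{\min})D_0$.

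\begin{proposition}\label{prop:lyap}
Along every homophilous trajectory,
\begin{equation}\label{eq:vel}
\|v_i(t+1)\|\le\big\|(A(t)\bv(t))_i\big\|\qquad\text{for all } i \text{ and } t.
\end{equation}
In particular, $s(t)$ is nonincreasing. Moreover, for every $c\in\R^d$ the function
\[
V(t):=\max_{i}\Big\{\|x_i(t)-c\|^2+\Big(1+\frac{\gamma t}{2}\Big)\|v_i(t)\|^2\Big\}
\]
is nonincreasing.
\end{proposition}

\begin{proof}
Fix $t$ and write $A=A(t)$. Multiplying \eqref{eq:hom} by $1-\mu_i$ gives $\|v_i(t+1)\|\le\|((A-I)\bx(t+1))_i\|$. Since $(A-I)\bx(t+1)=A(A-I)\bx(t)=A\bv(t)$, this is \eqref{eq:vel}.

Next, for every profile $\by$ and $\bar y:=(A\by)_i$ we have
\begin{equation}\label{eq:var}
\sum_jA_{ij}\|y_j\|^2=\|\bar y\|^2+\sum_jA_{ij}\|y_j-\bar y\|^2\ge\|\bar y\|^2+\gamma\|\bar y-y_i\|^2.
\end{equation}
To see the inequality, let $\tilde y=\sum_j\lambda_{ij}(t)y_j$, so that $\tilde y-\bar y=\frac{\mu_i}{1-\mu_i}(\bar y-y_i)$. By convexity,
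\[
\sum_jA_{ij}\|y_j-\bar y\|^2\ge\mu_i\|y_i-\bar y\|^2+(1-\mu_i)\|\tilde y-\bar y\|^2=\frac{\mu_i}{1-\mu_i}\|\bar y-y_i\|^2.
\]

Now let $p_i:=(A\bv(t))_i$ and $\phi\ge1$. Applying \eqref{eq:var} once to $y_j=x_j(t)-c$ and once to $y_j=v_j(t)$, we obtain
\begin{align}
\sum_jA_{ij}\big(\|x_j(t)-c\|^2+\phi\|v_j(t)\|^2\big)
&\ge\|x_i(t+1)-c\|^2+\gamma\|v_i(t)\|^2+\phi\|p_i\|^2+\phi\gamma\|p_i-v_i(t)\|^2\nonumber\\
&\ge\|x_i(t+1)-c\|^2+\Big(\phi+\frac{\gamma}{2}\Big)\|p_i\|^2,\label{eq:key}
\end{align}
where the last step uses $\|v_i(t)\|^2+\|p_i-v_i(t)\|^2\ge\frac12\|p_i\|^2$. For $\phi=1+\gamma t/2$ the left side is at most $V(t)$. By \eqref{eq:vel}, the right side is at least the $i$th term of $V(t+1)$.
\end{proof}

In the language of \cite{etesami}, $V$ is a time-dependent objective which neither the state block nor the network block can increase. It is a maximum over the agents and not a sum, so it does not need a common left eigenvector for the different networks.

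\section{Convergence of Homophilous Dynamics}\label{sec:conv}

\subsection{A Rate Independent of the Population}
\begin{definition}
For $\epsilon>0$, we let $t_\epsilon$ be the first time such that $u_i(\bx(t),\bl(t))\le\epsilon$ for all $i$ and all $t\ge t_\epsilon$.
\end{definition}

\begin{theorem}\label{thm:rate}
For arbitrary menus, every homophilous trajectory satisfies
\begin{equation}\label{eq:rate}
s(t)^2\le\frac{2\big(D_0^2+s(0)^2\big)}{2+\gamma t}\le\frac{4D_0^2}{2+\gamma t}.
\end{equation}
Consequently, $t_\epsilon\le\big\lceil\frac{4D_0^2}{\gamma(1-\mu_{\max})^2\epsilon^2}\big\rceil$. For a common inertia $\mu$ this bound equals $\big\lceil\frac{4D_0^2}{\mu(1-\mu)\epsilon^2}\big\rceil$.
\end{theorem}

\begin{proof}
Take $c=x_1(0)$ in Proposition \ref{prop:lyap}. Then $(1+\gamma t/2)s(t)^2\le V(t)\le V(0)\le D_0^2+s(0)^2$. Finally, every dissonance at time $t$ is at most $s(t)/(1-\mu_{\max})$.
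\end{proof}

The classical example of cyclic pursuit \cite{pursuit} shows that, for a common inertia and $d\ge2$, this bound is optimal up to an absolute constant.

\begin{example}\label{ex:cycle}
Let $n\ge4$ be even. Place agent $j$ at $\frac{D_0}{2}e^{2\pi\mathrm{i}j/n}$ in the complex plane and let it always follow agent $j+1$ modulo $n$. Each step multiplies the profile by $\zeta=\mu+(1-\mu)e^{2\pi\mathrm{i}/n}$, where $|\zeta|^2=1-4\mu(1-\mu)\sin^2(\pi/n)\ge\frac12$. The dissonance at time $t$ is $D_0\sin(\pi/n)|\zeta|^t$, and hence
\begin{equation}\label{eq:lower}
t_\epsilon\ge\frac{n^2}{4\pi^2\mu(1-\mu)}\ln\frac{2D_0}{n\epsilon}.
\end{equation}
For $\epsilon\le D_0/4$, the largest even $n\le D_0/\epsilon$ gives $t_\epsilon=\Omega\big(D_0^2/(\mu(1-\mu)\epsilon^2)\big)$.
\end{example}

\begin{remark}
The estimate survives small violations of \eqref{eq:hom}. Suppose that a switch may increase the dissonance by at most $\delta$, where $0<\delta\le D_0$. Then $\|v_i(t+1)\|\le\|p_i\|+\delta$. With $\phi_t=1+\gamma t/4$ we have
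\[
\phi_{t+1}(\|p_i\|+\delta)^2\le\Big(\phi_t+\frac\gamma2\Big)\|p_i\|^2+\phi_{t+1}\Big(1+\frac{4\phi_{t+1}}{\gamma}\Big)\delta^2.
\]
Using \eqref{eq:key} with $\phi=\phi_t$ and summing gives $s(t)^2\le\frac{8D_0^2}{\gamma t}+t(1+t+4/\gamma)\delta^2$. The diameter never increases, so this bound applies to every time window. Therefore $s(t)=O(D_0^{2/3}\delta^{1/3})$ for all $t\ge(D_0/\delta)^{2/3}$, with a constant that depends only on $\gamma$.
\end{remark}

\subsection{Convergence to an Equilibrium}
Theorem \ref{thm:rate} does not imply that the opinions converge, since $\sum_tt^{-1/2}$ diverges. For this we add the usual lower bound on the weights, which holds automatically when the menus are finite.

\begin{theorem}\label{thm:conv}
Consider a homophilous trajectory along which every positive entry of every $A(t)$ is at least $\alpha>0$. Then
\[
s(t+n)\le\Big(1-\frac{\alpha^n}{4n^2}\Big)s(t)\qquad\text{for all } t.
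\]
In particular, $\bx(t)$ converges geometrically to a profile $\bx^*$, and $\bl^*\bx^*=\bx^*$ for every limit point $\bl^*$ of the networks.
\end{theorem}

\begin{proof}
We may assume $t=0$ and, after rescaling, $s(0)=1$, the case $s(0)=0$ being trivial. Then $h_i(k):=1-\|v_i(k)\|^2\ge0$ for all $k$. Let $p_i=(A(k)\bv(k))_i$. By \eqref{eq:vel} and the identity in \eqref{eq:var},
\[
h_i(k+1)\ge1-\|p_i\|^2=\sum_jA_{ij}(k)h_j(k)+\sum_jA_{ij}(k)\|v_j(k)-p_i\|^2.
\]
Since $A_{ii}(k)\ge\alpha$, it follows that whenever $A_{ij}(k)>0$,
\begin{equation}\label{eq:deficit}
h_i(k+1)\ge\alpha h_j(k)\qquad\text{and}\qquad h_i(k+1)\ge\frac{\alpha}{2}\|v_i(k)-v_j(k)\|^2.
\end{equation}
Define $U_k:=\{i: h_i(k)<\alpha^k/(2n^2)\}$, the set of agents that still move at nearly full speed. Taking $j=i$ in \eqref{eq:deficit} shows that $U_{k+1}\subseteq U_k$.

Suppose that $U_{k+1}=U_k\ne\emptyset$. By \eqref{eq:deficit}, if $i\in U_k$ and $A_{ij}(k)>0$, then $j\in U_k$ and $\|v_i(k)-v_j(k)\|<1/n$. Thus $U_k$ contains a closed communicating class $C$ of $A(k)$, and any two velocities in $C$ differ by at most $1-1/n$. Let $\pi$ be the stationary distribution of $A(k)$ on $C$. Then
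\[
\sum_{j\in C}\pi_jv_j(k)=\pi^T(A(k)-I)\bx(k)=0.
\]
Hence $\|v_i(k)\|=\|\sum_j\pi_j(v_i(k)-v_j(k))\|\le1-1/n$ for $i\in C$. This gives $h_i(k)\ge1/n$, contradicting $i\in U_k$.

The sets $U_k$ therefore shrink strictly until they are empty. So $U_n=\emptyset$ and $s(n)^2\le1-\alpha^n/(2n^2)$, which implies the stated inequality. The remaining claims follow by summing the increments and passing to the limit in \eqref{eq:dyn}.
\end{proof}

\begin{remark}
Exponential dependence on $n$ is unavoidable here, even for a fixed network; cf.\ \cite{olshevsky}. Let $\alpha\le1/3$, let agent $1$ be stubborn at $0$, and start all others at $1$. Let row $i\ge2$ of $A$ put weight $\alpha$ on $i$, weight $\alpha$ on $i-1$, and weight $1-2\alpha$ on $n$. Then $x_n(t)\to0$. However, $1-x_n(t)$ is the probability that the Markov chain $A$ goes from $n$ to $1$ within $t$ steps, which is at most $t(\frac{\alpha}{1-\alpha})^{n-2}$.
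\end{remark}

\section{Nearest Neighbor Dynamics on Directed Graphs}\label{sec:nn}
Let $\mathcal{G}$ be any directed graph on $[n]$ in which every node has an out-neighbor. In the synchronous nearest neighbor dynamics on $\mathcal{G}$, every agent updates according to
\[
x_i(t+1)=\mu_ix_i(t)+(1-\mu_i)x_{r(i)}(t),
\]
where $r(i)$ is an out-neighbor of $i$ whose opinion at time $t$ is closest to $x_i(t)$. Ties may be broken arbitrarily, and an agent with a self-loop never moves. These dynamics are homophilous, so Theorems \ref{thm:rate} and \ref{thm:conv} apply. Because each neighborhood is a single agent, the exponential factor in Theorem \ref{thm:conv} can be removed.

\begin{theorem}\label{thm:nn}
Let $T:=\big\lceil\frac{8n^2}{\gamma(1-\mu_{\max})^2}\big\rceil$. The synchronous nearest neighbor dynamics on $\mathcal{G}$ satisfy $s(t+T)\le s(t)/2$ for all $t$. Hence every agent travels a total distance of at most $2TD_0$, and for $\epsilon\le D_0$,
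\[
t_\epsilon\le T\Big\lceil\log_2\frac{(1-\mu_{\min})D_0}{(1-\mu_{\max})\epsilon}\Big\rceil.
\]
\end{theorem}

\begin{proof}
Fix $t$ and let $\rho:=s(t)/(1-\mu_{\max})$. Since $s$ is nonincreasing, from time $t$ on every agent is within distance $\rho$ of the agent it follows.

Partition the agents as follows. Start with singletons, and keep merging two groups as long as the convex hulls of their opinions at time $t$ are within distance $\rho$ of each other. By induction, a group of $k$ agents has diameter at most $(k-1)\rho$. At the end, distinct hulls are more than $\rho$ apart. As long as all agents lie in the hulls of their own groups, each agent follows a member of its own group, and so it is still in that hull after the update. The groups therefore never interact after time $t$.

Each group is thus a homophilous system on its own. Applying \eqref{eq:rate} to each of them gives
\[
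s(t+T)^2\le\frac{2\big((n-1)^2\rho^2+s(t)^2\big)}{\gamma T}\le\frac{2n^2\rho^2}{\gamma T}\le\frac{s(t)^2}{4}.
\]
The other claims follow from $s(0)\le(1-\mu_{\min})D_0$.
\end{proof}

By \eqref{eq:lower}, this bound on $t_\epsilon$ is optimal up to an absolute constant for a common inertia, $d\ge2$, even $n\ge4$, and $\epsilon\le D_0/n^2$. For fixed $\mu_{\min}$ and $\mu_{\max}$ and for $\epsilon\le D_0/2$, Theorems \ref{thm:rate} and \ref{thm:nn} together give
\[
t_\epsilon=O\Big(\min\Big\{\frac{D_0^2}{\epsilon^2},\ n^2\log\frac{D_0}{\epsilon}\Big\}\Big)
\]
on every directed graph. The bound in \cite{etesami} is $O(nD_0/\epsilon)$ and requires the complete graph and a common inertia. Even in that case, ours is smaller when $n\gg D_0/\epsilon$ or $n\log(D_0/\epsilon)\ll D_0/\epsilon$.

\section{Selfish Link Selection: A Necessary and Sufficient Condition}\label{sec:game}
Dissonance is only one way to judge a neighborhood. An agent might instead care about the mean squared distance to its neighbors, about its most distant neighbor, or about how much its neighbors disagree with each other. We now determine which of these criteria guarantee convergence.

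The \emph{view} of agent $i$ at the profile $\by$ through the neighborhood $\bl_i$ is the distribution of relative opinions
\[
\nu_i(\by,\bl):=\sum_j\lambda_{ij}\delta_{y_j-y_i}.
\]
We write $\bar\nu$ for the mean of a distribution $\nu$, so that the dissonance is $\|\bar\nu_i\|$.

\begin{definition}
A \emph{score} is a real function $\sigma$ on the finitely supported probability distributions on $\R^d$. It is \emph{continuous} if $\sigma(\sum_jw_j\delta_{a_j})$ is continuous in the points $a_j$ for all fixed weights $w_j$. It is \emph{isotropic} if it is invariant under orthogonal maps of $\R^d$.
\end{definition}

\begin{definition}
A trajectory of \eqref{eq:dyn} is \emph{$\sigma$-improving} if $\bl_i(t+1)\ne\bl_i(t)$ only when
\[
\sigma\big(\nu_i(\bx(t+1),\bl(t+1))\big)<\sigma\big(\nu_i(\bx(t+1),\bl(t))\big).
\]
The score is \emph{universally stable} if the opinions converge along every $\sigma$-improving trajectory, for every $n$, all inertias in $(0,1)$, and all finite menus.
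\end{definition}

As with improvement paths in games \cite{monderer}, an agent need not switch as soon as it can. This is also the natural scope of a block coordinate descent argument, which remains valid when network updates are skipped.

\begin{theorem}\label{thm:iff}
For every $d\ge1$, a continuous isotropic score $\sigma$ is universally stable if and only if
\begin{equation}\label{eq:form}
\sigma(\nu)=g(\|\bar\nu\|)\quad\text{for some nondecreasing function } g.
\end{equation}
If \eqref{eq:form} holds, every $\sigma$-improving trajectory is homophilous. If it fails, then for every $\mu\in(0,1)$ there is a finite population with common inertia $\mu$, including stubborn agents and with menus of size at most two, which has a nonconstant periodic $\sigma$-improving trajectory. The same sequence of networks gives a nonconvergent $\sigma$-improving trajectory from every nearby initial profile.
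\end{theorem}

The idea for necessity is that a score violating \eqref{eq:form} permits a switch which increases the speed of an agent. We build a network which carries a slow wave with very little loss. Two such switches per agent and period then make up for the loss exactly.

\begin{proof}
Under \eqref{eq:form}, a strictly smaller score means a strictly smaller dissonance. Improving trajectories are then homophilous, and they converge by Theorem \ref{thm:conv}. Now assume that \eqref{eq:form} fails, and fix $\mu\in(0,1)$.

\smallskip
\emph{Step 1: A switch that increases dissonance.} There are distributions $\nu,\nu'$ with
\begin{equation}\label{eq:defect}
0<\|\bar\nu\|<\|\bar\nu'\|\qquad\text{and}\qquad\sigma(\nu')<\sigma(\nu).
\end{equation}
Suppose not, and take any $\nu,\nu'$ with $\|\bar\nu\|\le\|\bar\nu'\|$. Arbitrarily small translations achieve $0<\|\bar\nu\|<\|\bar\nu'\|$, so $\sigma(\nu)\le\sigma(\nu')$ by continuity. This is \eqref{eq:form}, a contradiction.

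By isotropy we may assume that $\bar\nu=me_1$ and $\bar\nu'=(m+2\eta)e_1$, with $m,\eta>0$. Using the product coupling, write both distributions with the same positive weights:
\[
\nu=\sum_{j=1}^Jw_j\delta_{a_j},\qquad\nu'=\sum_{j=1}^Jw_j\delta_{b_j}.
\]
Put $c_j:=(b_j-a_j)/2$, so that $\sum_jw_jc_j=\eta e_1$.

\smallskip
\emph{Step 2: The trajectories.} On sequences indexed by $\Z$, define
\[
(Sf)(t):=f(t+1),\qquad\Delta:=S-I,\qquad L:=\frac{S-\mu I}{1-\mu}.
\]
A sequence $f$ obeys \eqref{eq:dyn} with inertia $\mu$ exactly when the neighborhood average at each time $t$ equals $(Lf)(t)$. Note that $L$ fixes constants.

Let $\ell$ be a large integer and $N:=\ell^2$. Let $q$ be the square wave with $q(t)=1$ for $0\le t<N$ and $q(t+N)=-q(t)$. Lemma \ref{lem:wave} in Appendix I provides real sequences $y,z$ with $y(t+N)=-y(t)$ and $z(t+N)=-z(t)$, a number $\theta\in(0,1)$, and a strictly positive probability distribution $M$ on $\Z$, such that
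\begin{equation}\label{eq:wave}
Lz=y+\eta q,\qquad y=\theta\mathcal{M}Lz,\qquad\text{where }\mathcal{M}:=\sum_{k\in\Z}M(k)S^k,
\end{equation}
and such that, as $\ell\to\infty$,
\begin{equation}\label{eq:asym}
\begin{gathered}
y(0)-z(0)\to m+\eta,\qquad\Delta y(0)\to(1-\mu)m,\\
(1-\theta)y(0)^2\to\infty,\qquad\sup_k\Big|\frac{M(k+1)}{M(k)}-1\Big|\to0.
\end{gathered}
\end{equation}
For large $\ell$ we can therefore define $\kappa_j\in\R$ and $\tau_j\perp e_1$ by
\begin{equation}\label{eq:shape}
\frac{a_j+b_j}{2}=(m+\eta)e_1+\kappa_j\Delta y(0)\,e_1+y(0)\,\tau_j.
\end{equation}
Averaging over $j$ gives $\sum_jw_j\kappa_j=0$ and $\sum_jw_j\tau_j=0$. By \eqref{eq:asym}, $\kappa_j=O(1)$ and $\|\tau_j\|^2=o(1-\theta)$. Set
\[
P_j^{\pm}(t):=\big(y(t)+\kappa_j\Delta y(t)\big)e_1+y(t)\tau_j\pm c_j.
\]
Then
\begin{equation}\label{eq:avg}
\sum_jw_jP_j^\pm(t)=(y(t)\pm\eta)e_1\qquad\text{and}\qquad P_j^\pm(t+N)=-P_j^\mp(t).
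\end{equation}

\smallskip
\emph{Step 3: The sequences $P_j^\pm$ can be produced by averaging.} Put $\kappa_0:=0$, and for $0\le j\le J$ let $G_j(k)$ be the coefficient of $S^k$ in $L^2(I+\kappa_j\Delta)\mathcal{M}$. By \eqref{eq:wave},
\begin{equation}\label{eq:relay}
(LP_j^\pm)(t)=\sum_{k\in\Z}\xi_j(k)\,z(t+k)\pm c_j,\qquad\xi_j(k):=\theta\big(G_j(k)e_1+G_0(k)\tau_j\big).
\end{equation}
The operator $L^2(I+\kappa_j\Delta)$ is a polynomial in $S$ of degree at most three. Its coefficients sum to one and stay bounded as $\ell\to\infty$. Hence $\sum_kG_j(k)=1$, and by the last limit in \eqref{eq:asym}, $G_j(k)=(1+o(1))M(k)$ uniformly in $k$. In particular, $0<G_0(k)\le2G_j(k)$ for large $\ell$. Since $\tau_j\perp e_1$,
\[
\sum_k\|\xi_j(k)\|\le\theta\sum_k\Big(G_j(k)+\frac{G_0(k)^2\|\tau_j\|^2}{2G_j(k)}\Big)\le\theta\big(1+\|\tau_j\|^2\big)<1
\]
for large $\ell$. Let $\varepsilon:=y(0)-z(0)-m-\eta$, which tends to zero. We now fix $\ell$ so large that, in addition, $\sigma(\nu')<\sigma(\nu)$ remains true after both distributions are translated by $\varepsilon e_1$.

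Choose $\beta<1$ with $\sum_k\|\xi_j(k)\|<\beta$ for all $j$. Choose a finite set $E$ of unit vectors whose convex hull contains the ball of radius $\beta$ about the origin. Every vector $\xi$ is then a nonnegative combination of the vectors of $E$ with coefficients summing to $\|\xi\|/\beta$. For each $e\in E$ fix an orthogonal map $O_e$ with $O_ee_1=e$.

\smallskip
\emph{Step 4: The population.} For all $e\in E$ and $h\in\Z/2N\Z$, we introduce
\begin{itemize}
\item a \emph{switching agent} $(e,h)$, with opinion $z(t+h)e$ at time $t$;
\item \emph{relay agents} $(e,h,j,\pm)$ for $j\in[J]$, with opinions $O_eP_j^\pm(t+h)$;
\item one stubborn agent for each relay agent.
\end{itemize}

Consider the relay agent $(e,h,j,\pm)$. Expand each $O_e\xi_j(k)$ as $\sum_{e'\in E}\omega(k,e')e'$ in the way just described. The total $\omega$ of all these coefficients is less than one. The single neighborhood of this relay agent puts weight $\omega(k,e')$ on the switching agent $(e',h+k)$, where weights on the same agent are added. It puts the remaining weight $1-\omega$ on its stubborn agent, which we place at $\pm O_ec_j/(1-\omega)$. By \eqref{eq:relay}, the relay agent obeys \eqref{eq:dyn}.

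The switching agent $(e,h)$ has two neighborhoods, labeled $+$ and $-$. They put weight $w_j$ on the relay agents $(e,h,j,+)$ and $(e,h,j,-)$, respectively. At time $t$ it uses the one given by the sign of $q(t+h)$. By \eqref{eq:avg} and \eqref{eq:wave}, its neighborhood average is $(y+\eta q)(t+h)\,e=(Lz)(t+h)\,e$, so it obeys \eqref{eq:dyn} as well.

This trajectory has period $2N$. It is not constant, because $z(t+N)=-z(t)$ and $z\equiv0$ is incompatible with \eqref{eq:wave}.

\smallskip
\emph{Step 5: Every switch is an improvement.} By \eqref{eq:shape},
\[
P_j^-(0)-z(0)e_1=a_j+\varepsilon e_1,\qquad P_j^+(0)-z(0)e_1=b_j+\varepsilon e_1.
\]
Agent $(e,h)$ switches from $-$ to $+$ when $t+h\equiv0\pmod{2N}$. Its old and new views are then the images under $O_e$ of $\nu$ and $\nu'$ translated by $\varepsilon e_1$. It switches from $+$ to $-$ when $t+h\equiv N$. By \eqref{eq:avg}, its old and new views are then the images of the same two distributions under $-O_e$. In both cases the score strictly decreases, by isotropy and the choice of $\ell$.

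Finally, perturb each initial opinion by at most $\delta$ and keep the sequence of networks. The matrices $A(t)$ are stochastic, so all opinions stay within $\delta$ of the periodic trajectory. For small $\delta$, the finitely many strict inequalities above persist, and the perturbed trajectory does not converge.
\end{proof}

The agents in this construction revise their links only once every $N$ steps. For many scores this freedom is not needed, and oscillation occurs under exact best responses at every step.

\begin{proposition}\label{prop:br}
Let $\sigma$ be an isotropic score, let $w\in\R^J$ be a positive probability vector, and put $F(a):=\sigma(\sum_jw_j\delta_{a_je_1})$ for $a\in\R^J$. Suppose that $F$ is differentiable at some $a$ with $w^Ta=0$, and that its gradient $\psi$ at $a$ is not a multiple of $w$. Then for every common inertia $\mu\in(0,1)$ there is an orbit of period two, with two nonstubborn agents, in which every agent holds at every step the unique minimizer of $\sigma$ in its menu.
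\end{proposition}

\begin{proof}
We work on the line $\R e_1$. Since $F$ is even, after relabeling and possibly replacing $a$ by $-a$ we may assume $\psi_1>0$. Let $\kappa:=\frac{1+\mu}{1-\mu}$, so that $L$ multiplies the sequence $(-1)^t$ by $-\kappa$. As $\psi$ and $w$ are linearly independent, there is a $\beta\in\R^J$ with $\psi^T\beta=0$ and $w^T\beta=\frac{w_1}{2\kappa}-2\kappa$. For small $\varepsilon>0$, put $b_j:=a_j+\varepsilon\kappa+\varepsilon\beta_j$ and
\[
x_1(t):=-\varepsilon(-1)^t,\qquad x_2(t):=b_1+\frac{\varepsilon}{2\kappa}(-1)^t.
\]
Then $Lx_2=\frac12x_1+b_1$. So agent $2$ obeys \eqref{eq:dyn} if it gives equal weights to agent $1$ and to a stubborn agent at $2b_1$.

Agent $1$ has two neighborhoods, both with weights $w$. The first consists of stubborn agents at $a_j+\varepsilon\kappa$. The second consists of agent $2$ and stubborn agents at $b_2,\ldots,b_J$. The first has average $\varepsilon\kappa$, and at odd times the second has average $-\varepsilon\kappa$. Thus agent $1$ obeys \eqref{eq:dyn} if it uses the first at even times and the second at odd times. The score of the second minus the score of the first is $\frac{\varepsilon\psi_1}{2\kappa}(-1)^t+o(\varepsilon)$, so these choices are the unique best responses for small $\varepsilon$.
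\end{proof}

\begin{example}
Take $w=(\frac12,\frac12)$ and $a=(r,-r)$. Then Proposition \ref{prop:br} applies to every cost $\sum_j\lambda_{ij}\varphi(\|x_j-x_i\|)$ with $\varphi'(r)\ne0$ for some $r>0$. It also applies to the score $\|\bar\nu\|^2+b\operatorname{Var}(\nu)$ for every $b\ne0$. The case $b=1$ is the quadratic cost $\sum_j\lambda_{ij}\|x_j-x_i\|^2$, whose sum over the agents serves as a Lyapunov function for symmetric networks in \cite{etesami}. With directed menus, the only member of this family for which best responses always converge is $b=0$.
\end{example}

We close this section by showing that simultaneous opinion updates cannot be replaced by an arbitrary periodic schedule.

\begin{proposition}\label{prop:async}
Let $\sigma$ be a nonconstant continuous score of the form \eqref{eq:form}, and let $\mu\in(0,1)$. If only one agent at a time applies \eqref{eq:dyn}, then there are seven agents and a periodic schedule, activating every nonstubborn agent, with a nonconvergent $\sigma$-improving trajectory.
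\end{proposition}

\begin{proof}
Choose $0<m_1<m_2$ with $g(m_1)<g(m_2)$, and put $B:=(m_1+m_2)/2$ and $\theta:=m_2/(m_1+m_2)$. All opinions lie in $[-B,B]$, with stubborn agents at both ends. Agent $2$ follows agent $1$, and agent $3$ follows agent $2$. Agents $r_\pm$ put weight $\theta$ on agent $3$ and weight $1-\theta$ on the stubborn agent at $\pm B$. Agent $1$ follows either $r_+$ or $r_-$.

Start with $(x_2,x_3)=(-B,B)$ and with agent $1$ following $r_+$. In one round, activate $r_+,r_-,1,3,2,r_+$ in this order, each $K$ times in a row. Each block of $K$ updates brings an agent within $\delta:=2B\mu^K$ of its neighborhood average. Ignoring these errors, the round ends with
\[
x_1=B,\qquad x_{r_-}=B-m_1,\qquad x_{r_+}=B-m_2,\qquad(x_2,x_3)=(B,-B).
\]
Agent $1$ now strictly improves by switching to $r_-$, and the next round is the mirror image of this one.

If $x_2,x_3$ have errors $\delta_2,\delta_3$ at the start of a round, their errors at its end are at most $\theta\delta_3+3\delta$ and $\delta_2+\delta$. By induction, $\delta_3\le\frac{4\delta}{1-\theta}$ and $\delta_2\le\frac{4\delta}{1-\theta}-\delta$ in every round. All the displayed values are therefore correct up to $O(\delta)$, uniformly over the rounds. For large $K$, every switch is a strict improvement and $x_1$ keeps returning near both $B$ and $-B$.
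\end{proof}

\section{Conclusions and Further Discussions}\label{sec:concl}
For synchronous averaging with fixed inertias, we have shown that a local condition on switches can take the place of symmetry and connectivity. It gives a rate which is independent of the population, and geometric convergence for finite menus. Among continuous isotropic scores, and when agents may postpone switching, it is also necessary for convergence on all networks. Several questions remain.

1) The schedule in Proposition \ref{prop:async} is chosen adversarially. We do not know whether homophilous dynamics with finite directed menus converge almost surely when the updating agent is drawn uniformly at random.

2) If agents must best respond at every step, then the scores \eqref{eq:form} are stable, provided ties are resolved in favor of the current neighborhood, while the scores in Proposition \ref{prop:br} are not. The remaining scores are not classified in that setting. Scores which are not isotropic are not classified in either setting.

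3) Theorem \ref{thm:rate} applies when the menus are polytopes, but the weights may then be arbitrarily small. It is open whether the opinions converge when each agent minimizes its dissonance over such a menu.

\section*{Appendix I}
\begin{lemma}\label{lem:wave}
Fix $\mu\in(0,1)$ and $m,\eta>0$, and let $N=\ell^2$ and $q$ be as in the proof of Theorem \ref{thm:iff}. For every integer $\ell\ge1$ there are real sequences $y,z$ with $y(t+N)=-y(t)$ and $z(t+N)=-z(t)$, a number $\theta\in(0,1)$, and a strictly positive probability distribution $M$ on $\Z$ satisfying \eqref{eq:wave}. They can be chosen so that \eqref{eq:asym} holds as $\ell\to\infty$.
\end{lemma}

\begin{proof}
For $p,r>0$, consider the following operator on bounded sequences:
\begin{align}
R_{p,r}&:=\big(I+p(I-S)\big)\big(I+r(I-S^{-1})\big)\nonumber\\
&=I+p(1+r)(I-S)+r(1+p)(I-S^{-1}).\label{eq:R}
\end{align}
Inverting each factor by a geometric series gives $R_{p,r}^{-1}=\sum_kK_{p,r}(k)S^k$, where $K_{p,r}$ is the probability distribution
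\[
K_{p,r}(k)=\frac{1}{1+p+r}\times\begin{cases}\big(\frac{p}{1+p}\big)^k&\text{if }k\ge0,\\[2pt]\big(\frac{r}{1+r}\big)^{-k}&\text{if }k\le0.\end{cases}
\]
Write $K:=K_{2\ell,\ell}$, and define
\[
\bar v:=(1-\mu)m,\qquad Y:=\tfrac32\bar v\ell,\qquad\theta:=\frac{Y}{Y+\eta},
\]
\[
y:=YR_{2\ell,\ell}^{-1}\,q,\qquad z(t):=(1-\mu)\sum_{k\ge1}\mu^{k-1}(y+\eta q)(t-k).
\]
Both sequences change sign under a shift by $N$, and $Lz=y+\eta q$.

\smallskip
\emph{The distribution $M$.} Let $p,r>0$ solve
\[
p-r=(1-\theta)\ell,\qquad r(1+p)=(1-\theta)\ell(1+2\ell).
\]
Eliminating $p$ leaves a quadratic equation in $r$ with exactly one positive root. Adding the two equations gives $p(1+r)=(1-\theta)2\ell(1+\ell)$. Hence, by \eqref{eq:R}, $R_{p,r}=\theta I+(1-\theta)R_{2\ell,\ell}$. Since $(1-\theta)Y=\theta\eta$,
\[
R_{p,r}\,y=\theta y+(1-\theta)Yq=\theta(y+\eta q)=\theta Lz.
\]
So \eqref{eq:wave} holds with $M:=K_{p,r}$. As $\ell\to\infty$ we have $(1-\theta)\ell\to2\eta/(3\bar v)$. Thus $p-r$ stays bounded while $r(1+p)\to\infty$, and therefore $p,r\to\infty$. Every ratio $M(k+1)/M(k)$ equals $\frac{p}{1+p}$ or $\frac{1+r}{r}$, which proves the last limit in \eqref{eq:asym}.

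\smallskip
\emph{The size of $y(0)$.} Since $\frac{2\ell}{1+2\ell}\le e^{-1/(3\ell)}$, we have the tail bound
\begin{equation}\label{eq:tail}
\sum_{|k|\ge N/2}K(k)\le2e^{-\ell/6}.
\end{equation}
Also, $\sum_{k\ge0}K(k)=\frac{1+2\ell}{1+3\ell}\to\frac23$. Therefore $y(0)/Y=\sum_kK(k)q(k)\to\frac23-\frac13=\frac13$. Since $1-\theta=\eta/(Y+\eta)$, it follows that $(1-\theta)y(0)^2\to\infty$.

\smallskip
\emph{The increments of $y$.} The sequence $\Delta q$ equals $2(-1)^h$ at the times $hN-1$, $h\in\Z$, and vanishes elsewhere. Hence
\[
\Delta y(t)=2Y\sum_{h\in\Z}(-1)^hK(hN-1-t).
\]
At most one $h$ satisfies $|hN-1-t|<N/2$. By \eqref{eq:tail}, $|\Delta y(t)|\le2Y(K(0)+2e^{-\ell/6})$, which is bounded uniformly in $t$ and $\ell$. Moreover, for each fixed $t$,
\[
\Delta y(t)=2YK(-1-t)+o(1)\to\bar v.
\]
The case $t=0$ is the second limit in \eqref{eq:asym}. Finally, by dominated convergence,
\[
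y(0)-z(0)=(1-\mu)\sum_{k\ge1}\mu^{k-1}\big(y(0)-y(-k)-\eta q(-k)\big)\to(1-\mu)\sum_{k\ge1}\mu^{k-1}(k\bar v+\eta)=m+\eta.
\]
This completes the proof.
\end{proof}

\end{document}
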